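\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\pr}[2]{\pi(\overrightarrow{#1},\overrightarrow{#2})}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\co}{co}
\setlist[enumerate,1]{label={(\roman*)}}

\title{Acute angles characterize the uniform metastability of the Tikhonov-Mann iteration for families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheval computed rates of metastability for the Tikhonov-Mann iteration of a countable family of nonexpansive mappings in CAT(0) spaces. We replace the CAT(0) hypothesis by a much weaker metric condition on a $W$-hyperbolic space: of any two angles of a triangle, one is acute, in a uniform sense. We obtain explicit rates without uniform convexity or a duality mapping. For spaces with consistent segments, such as Busemann spaces, we prove that the condition is also necessary. Within this class, we thus determine exactly where Cheval's theorem holds. We also remove the convexity hypothesis from Pinto's nonlinear version of Reich's theorem.
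\end{abstract}

\section{Introduction}

Let $(T_n)$ be a sequence of nonexpansive self-mappings of a Hilbert space. Bo\c{t} and Meier \cite{BM} gave conditions on $(T_n)$ and on $(\lambda_n),(\beta_n)\subset[0,1]$ under which the iteration
\[
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nT_n(\beta_nx_n)
\]
converges in norm to a common fixed point.

The natural nonlinear setting for this method is that of \emph{$W$-hyperbolic spaces} \cite{K05}. These are metric spaces $(X,d)$ with an operation $W:X^2\times[0,1]\to X$, playing the role of $(1-t)x+ty$, for which
\begin{center}
\begin{tabular}{ll}
(W1) & $d(z,W(x,y,t))\le(1-t)d(z,x)+td(z,y)$;\\[1mm]
(W2) & $d(W(x,y,t),W(x,y,s))=|t-s|\,d(x,y)$;\\[1mm]
(W3) & $W(x,y,t)=W(y,x,1-t)$;\\[1mm]
(W4) & $d(W(x,z,t),W(y,w,t))\le(1-t)d(x,y)+td(z,w)$.
\end{tabular}
\end{center}
Following \cite{C23}, the \emph{Tikhonov-Mann iteration} with starting point $x_0$ and anchor $u$ is
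\begin{equation}\label{tm}
u_n=W(u,x_n,\beta_n),\qquad x_{n+1}=W(u_n,T_nu_n,\lambda_n).
\end{equation}

Computable rates of convergence do not exist for such iterations in general. In proof mining \cite{K08} one looks instead for a \emph{rate of metastability}, that is, a mapping $\mu:\N\times\N^\N\to\N$ with
\[
\forall k\in\N\ \forall f\in\N^\N\ \exists n\le\mu(k,f)\ \forall i,j\in[n,f(n)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big).
\]
The main theorem of Cheval \cite{C24} gives such a rate for \eqref{tm} in CAT(0) spaces. The rate is uniform: it depends on the mappings and the points only through a few bounds and moduli.

In this paper we identify the geometric property responsible for that theorem. Roughly, a bounded convex set is \emph{uniformly acute} if, in every triangle whose base is not short, one endpoint of the base approaches the other at a definite speed when it starts moving towards the apex. We prove the following.
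\begin{enumerate}
\item The iteration \eqref{tm} has an explicit uniform rate of metastability in every uniformly acute subset of a $W$-hyperbolic space, under weaker assumptions on the parameters and the mappings than in \cite{C24} (Theorems \ref{main} and \ref{main2}).
\item If the segments of the space are consistent, uniform acuteness is also necessary, even for constant families and for any single admissible choice of parameters. For compact sets, all these iterations converge if and only if no triangle has two non-acute angles (Theorem \ref{char}).
\end{enumerate}
In CAT(0) spaces, our rate uses $256K^2(k+1)^2+2$ iterations of a function built from $f$, where $K$ bounds the distances from $x_0$ and $u$ to a common fixed point. The rate in \cite{C24} uses more than $9216K^4(k+1)^4$. For a general modulus of power type, our number of iterations is doubly exponential in a power of $k+1$, and we make no claim that this is optimal.

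For a single mapping, rates of metastability for \eqref{tm} and related schemes are given in CAT(0) spaces in \cite{KL,CKL,DP} and, more recently, in Hilbert spaces in \cite{DL}. In Banach spaces, the convergence of such schemes rests on Reich's theorem on resolvents \cite{R}, which Kohlenbach and Sipo\c{s} \cite{KS} made quantitative for spaces that are both uniformly smooth and uniformly convex. The work closest to ours is that of Pinto \cite{P}, continued with Sipo\c{s} in \cite{PS}. Pinto introduced \emph{uniformly smooth hyperbolic spaces}, which carry an abstract duality pairing. He proved Reich's theorem and its consequences there under an additional uniform convexity hypothesis, isolated as property (M) in \cite{PS}. Bounded convex sets in his spaces are uniformly acute, and Theorem \ref{reich} shows that resolvents converge without that hypothesis. As we have neither a pairing nor a modulus of convexity, our proof replaces the usual variational inequalities by three finite inductions on a radius.

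\section{Preliminaries}

Throughout, $X$ is a $W$-hyperbolic space and $[x,y]=\{W(x,y,t)\mid t\in[0,1]\}$ for $x,y\in X$. A set is \emph{convex} if it contains the segments between its points, and $\co$ denotes the convex hull. Balls are convex by (W1). As for bicombings \cite{DeL}, we call $X$ \emph{consistent} if
\[
W(x,W(x,y,s),t)=W(x,y,st)
\]
for all $x,y,s,t$. This holds in normed spaces and whenever geodesics are unique, so in particular in Busemann and CAT(0) spaces. The latter satisfy
\begin{equation}\label{cat}
d^2(z,W(x,y,t))\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}

We fix a nonempty convex set $C\subset X$ of diameter at most $D\in\N^*$ and put
\[
\rho=d/D.
\]
Thus $\rho\le1$ on $C$. A \emph{triangle} is any triple $(z,w,y)\in C^3$, with $y$ regarded as its apex.

\begin{definition}
Let $\delta\in(0,1]$. The triangle $(z,w,y)$ is \emph{$\delta$-acute at $z$} if
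\[
\rho(W(z,y,t),w')\le\rho(z,w')-t\delta
\]
for all $t\in[0,\delta]$ and all $w'\in C$ with $\rho(w,w')\le\delta$. Acuteness at $w$ is defined by exchanging $z$ and $w$.

The set $C$ is \emph{uniformly acute}, with \emph{modulus} $\delta:(0,1]\to(0,1]$, if every triangle with $\rho(z,w)\ge\eps$ is $\delta(\eps)$-acute at $z$ or at $w$.
\end{definition}

A modulus may be decreased, and we always assume $\delta(\eps)\le\eps/2$. In consistent spaces the definition can be expressed through the \emph{defect}
\[
\Delta(z,w,y)=\rho(z,w)-\min\{\rho(w,[z,y]),\ \rho(z,[w,y])\}\ge0.
\]
The defect vanishes when neither of $z,w$ gets closer to the other anywhere on its way to $y$. For $z\ne w$, this is what we mean by two non-acute angles.

\begin{proposition}\label{defect}
Let $X$ be consistent. Then $C$ is uniformly acute if and only if
\begin{equation}\label{inf}
\inf\{\Delta(z,w,y)\mid z,w,y\in C,\ \rho(z,w)\ge\eps\}>0\qquad\text{for all }\eps\in(0,1].
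\end{equation}
For compact $C$, this holds if and only if $\Delta(z,w,y)>0$ whenever $z\ne w$.
\end{proposition}
\begin{proof}
A triangle which is $\delta$-acute at $z$ or at $w$ has defect at least $\delta^2$. Conversely, let $\Delta(z,w,y)\ge c>0$, say $\rho(v,w)\le\rho(z,w)-c$ with $v=W(z,y,s)$. Then $s\ge c$. If $\rho(w,w')\le c/4$, we have $\rho(v,w')\le\rho(z,w')-c/2$. For $t\le c/4$, consistency and (W1) give
\[
\rho(W(z,y,t),w')=\rho(W(z,v,t/s),w')\le\rho(z,w')-tc/2.
\]
So the triangle is $c/4$-acute at $z$. The last assertion holds because $\Delta$ is continuous, by (W4).
\end{proof}

Recall from \cite{P,PS} that $X$ is a \emph{uniformly smooth hyperbolic space} if there is $\pi:X^2\times X^2\to\R$ with
\begin{gather*}
\pr{xy}{xy}=d^2(x,y),\qquad \pr{xy}{ab}=-\pr{yx}{ab}=-\pr{xy}{ba},\\
\pr{xy}{ab}+\pr{yz}{ab}=\pr{xz}{ab},\qquad \pr{xy}{ab}\le d(x,y)d(a,b),\\
d^2(v,z)\le(1-t)^2d^2(x,z)+2t\,\pr{yz}{vz}\quad\text{for }v=W(x,y,t),
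\end{gather*}
and a positive function $\omega$ such that $|\pr{xy}{ac}-\pr{xy}{bc}|\le\eps\, d(x,y)$ whenever $d(a,c),d(b,c)\le r$ and $d(a,b)\le\omega(r,\eps)$. This class contains the uniformly smooth Banach spaces and the CAT(0) spaces, and it is closed under finite $\ell^2$-products \cite{PS}.

\begin{proposition}\label{examples}
The set $C$ is uniformly acute in each of the following cases.
\begin{enumerate}
\item $X$ is a CAT(0) space. One can take $\delta(\eps)=\eps^2/8$.
\item $X$ is a uniformly smooth hyperbolic space. One can take $\delta(\eps)=\min\{\eps^2/8,\ \omega(D,D\eps^2/8)/D\}$.
\item $X$ is a finite or countable $\ell^p$-sum of pointed CAT(0) spaces, $1<p<\infty$, with $W$ defined coordinatewise.
\item $X$ is consistent, $C$ is compact, and $(s,t)\mapsto d(W(z,y,s),W(w,y,t))$ is differentiable at $(0,0)$ for every triangle with $z\neq w$.
\end{enumerate}
\end{proposition}
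\begin{proof}
For (i) and (ii), let $\rho(z,w)\ge\eps$, $\delta=\delta(\eps)$, $t\le\delta$ and $\rho(w,w')\le\delta$. Write $v=W(z,y,t)$ and $r=\rho(z,w')$. As $\rho\le1$, it suffices to show $\rho^2(v,w')\le r^2-2t\delta$.

(i) By symmetry, assume $\rho(y,w)\le\rho(y,z)$. Then $\rho^2(y,w')-\rho^2(y,z)\le2\delta$. Also $r^2\ge(7\eps/8)^2\ge6\delta$. By \eqref{cat},
\[
\rho^2(v,w')\le(1-t)r^2+2t\delta+t^2\le r^2-3t\delta.
\]

(ii) Divide $\pi$ by $D^2$. Since $\pr{yz}{zw}+\pr{yw}{wz}=-\rho^2(z,w)$, we may assume $\pr{yz}{zw}\le-\eps^2/2$. Using $\omega$ twice, we get
\[
\pr{yw'}{vw'}\le\pr{yw'}{zw'}+\frac{\eps^2}8=\pr{yz}{zw'}+r^2+\frac{\eps^2}8\le r^2-\frac{\eps^2}4.
\]
Hence $\rho^2(v,w')\le(1+t^2)r^2-t\eps^2/2\le r^2-t\eps^2/4$.

(iii) The space is consistent, and it is $W$-hyperbolic by Minkowski's inequality. In each coordinate, take a Euclidean comparison triangle with apex at the origin. Together these form a triangle in $\ell^p(\R^2)$ with the same side lengths as the given one and with no larger defect. Since $\ell^p(\R^2)$ is uniformly smooth, the claim follows from (ii) and Proposition \ref{defect}.

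(iv) By (W4), the two partial derivatives at $(0,0)$ have sum at most $-d(z,w)$. One of them is thus negative, so $\Delta(z,w,y)>0$ and Proposition \ref{defect} applies.
\end{proof}

Case (iv) covers, for instance, closed balls in the cone of positive definite matrices with the metric $\|\log(a^{-1/2}ba^{-1/2})\|$, for any unitarily invariant norm that is differentiable away from $0$. Here $W$ is the weighted geometric mean; see \cite[Chapter 6]{B}.

We turn to the quantitative notions. A function $\varphi:\N\to\N$ is a \emph{rate of convergence} for $a_n\to0$ if $|a_n|\le1/(k+1)$ whenever $n\ge\varphi(k)$. For a series with terms $a_n\ge0$, it is a \emph{Cauchy modulus} if $\sum_{n>\varphi(k)}a_n\le1/(k+1)$ for all $k$, and a \emph{rate of divergence} if $\sum_{n\le\varphi(k)}a_n\ge k$ for all $k$. Passing to running maxima, we take all such functions to be nondecreasing.

From now on, $T_n:C\to C$ are nonexpansive, $x_0,u\in C$, and $(x_n)$, $(u_n)$ are given by \eqref{tm}. We write $\alpha_n=1-\beta_n$, so that $u_n=W(x_n,u,\alpha_n)$. In \cite{C24} the $T_n$ act on all of $X$ and have a common fixed point $p$. That case is recovered by taking for $C$ the closed ball with center $p$ and integer radius $K\ge\max\{1,d(x_0,p),d(u,p)\}$, with $D=2K$.

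We keep the numbering of \cite{C24} for the following conditions, in which $(\gamma_n)\subset(0,\infty)$ and $\Lambda,\Gamma\in\N^*$.
\begin{center}
\begin{tabular}{ll}
$(C1_q)$ & $\sum\alpha_n$ has rate of divergence $\sigma$;\\[1mm]
$(C2_q)$ & $\sum|\beta_{n+1}-\beta_n|$ has Cauchy modulus $\chi_\beta$;\\[1mm]
$(C3_q)$ & $\sum|\lambda_{n+1}-\lambda_n|$ has Cauchy modulus $\chi_\lambda$;\\[1mm]
$(C4_q)$ & $\alpha_n\to0$ with rate $\eta$;\\[1mm]
$(C5_q)$ & $\lambda_n\ge1/\Lambda$ for $n\ge N_\Lambda$;\\[1mm]
$(C6_q)$ & $\sum d(T_{n+1}u_n,T_nu_n)$ has Cauchy modulus $\chi_T$;\\[1mm]
$(C8_q)$ & $\gamma_n\ge1/\Gamma$ for $n\ge N_\Gamma$.
\end{tabular}
\end{center}
The main theorem of \cite{C24} assumes all of these, together with the following inequality from \cite{LNS}:
\begin{equation}\label{res}
d(T_nx,T_mx)\le\frac{|\gamma_m-\gamma_n|}{\gamma_n}\,d(x,T_nx)\qquad\text{for all }m,n,x.
\end{equation}
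Its rate also uses a constant upper bound on $(\gamma_n)$ and positive lower bounds on the $\beta_n$. We need neither.

A second version of that theorem replaces $\sigma$ by rates $\sigma^*(m,\cdot)$ for $\prod_{j=m}^n\beta_j\to0$. Our results cover this version too: since $1-\alpha\ge e^{-2\alpha}$ on $[0,1/2]$, the function $n\mapsto\sigma^*(\eta(1),9^n)$ is a rate of divergence for $\sum\alpha_n$.

\section{Main results}

Besides $(C1_q)$ and $(C4_q)$, we only need a nonexpansive mapping $T:C\to C$ related to the family as follows.
\begin{center}
\begin{tabular}{ll}
$(A1_q)$ & $d(x_n,Tx_n)\to0$ with rate $\Phi$;\\[1mm]
$(A2_q)$ & $\nu:\N\to\N$ is such that, for all $x\in C$ and $n\le m$,\\
& $d(x,Tx)\le1/(\nu(m)+1)$ implies $d(x,T_nx)\le1/(m+1)$.
\end{tabular}
\end{center}
The second condition is a quantitative form of $\Fix(T)\subset\bigcap_n\Fix(T_n)$. We first check that both follow from the hypotheses of \cite{C24}. The argument is essentially that of \cite{C23,C24}.

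\begin{proposition}\label{ar}
Assume $(C1_q)$--$(C6_q)$, $(C8_q)$ and \eqref{res}. Let $G:\N\to\N^*$ be nondecreasing with $\gamma_n\le G(n)$. Then $T=T_{N_\Gamma}$ satisfies $(A1_q)$ and $(A2_q)$ with
\begin{align*}
\nu(m)&=2\Gamma G(m)(m+1),\\
\Phi(k)&=\max\big\{N_\Lambda,\ N_\Gamma,\ \eta(l),\ \sigma\big(\chi(l)+1+\ceil{\ln(D(l+1))}\big)\big\},
\end{align*}
where $l=10D\Lambda\Gamma G(N_\Gamma)(k+1)$ and
\[
\chi(l)=1+\max\{\chi_\beta(3D(l+1)),\ \chi_\lambda(3D(l+1)),\ \chi_T(3(l+1))\}.
\]
\end{proposition}
\begin{proof}
For $n\ge N_\Gamma$ and any $m$, inequality \eqref{res} yields
\begin{equation}\label{compare}
d(x,T_mx)\le\max\{2,\gamma_m/\gamma_n\}\,d(x,T_nx)\le2\Gamma G(m)\,d(x,T_nx).
\end{equation}
Taking $n=N_\Gamma$ gives $(A2_q)$.

Put $s_n=d(x_{n+1},x_n)$. By (W2) and (W4), $s_{n+1}\le\beta_{n+1}s_n+c_n$, where
\[
c_n=D|\beta_{n+1}-\beta_n|+D|\lambda_{n+1}-\lambda_n|+d(T_{n+1}u_n,T_nu_n).
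\]
Let $n\ge\Phi(k)$. Then $n\ge\chi(l)$ and
\[
s_n\le D\exp\Big(-\sum_{j=\chi(l)+1}^n\alpha_j\Big)+\sum_{j\ge\chi(l)}c_j\le\frac2{l+1}.
\]
Moreover, $d(x_n,u_n)\le D\alpha_n$ and $\lambda_nd(u_n,T_nu_n)=d(u_n,x_{n+1})\le D\alpha_n+s_n$. Thus
\[
d(x_n,T_nx_n)\le2D\alpha_n+\Lambda(D\alpha_n+s_n)\le\frac{5D\Lambda}{l+1}.
\]
Now \eqref{compare} with $m=N_\Gamma$ gives $(A1_q)$.
\end{proof}

From here to Lemma \ref{dynamics}, $C$ is uniformly acute with modulus $\delta$, the mapping $T:C\to C$ is nonexpansive, and $\eps\in(0,1]$ is fixed. Define successively
\begin{equation}\label{constants}
\begin{gathered}
\eps_1=\delta(\eps)/2,\qquad h_i=\delta(\eps_i/2),\quad\kappa_i=h_i^2,\quad\eps_{i+1}=\kappa_i/4\qquad(i=1,2,3),\\
L=\ceil{2/\kappa_3},\qquad A=2^{2^L},\qquad B=(2A)^L,\qquad N=N_\delta(\eps)=2(2B)^L,
\end{gathered}
\end{equation}
and put $\theta=1/N$. We have $\kappa_i\le h_i\le\eps_i/4$ and $\kappa_3\le\kappa_2\le\kappa_1\le\delta(\eps)$. Since $N\ge8B^2\ge8BL$, also
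\begin{equation}\label{theta}
4\theta\le4B\theta\le\kappa_3/4.
\end{equation}

Call a sequence $t_1,\dots,t_n$ of positive reals \emph{sparse} if $t_i\le\theta t_{i-1}$ for all $i$, with the convention $t_0=1$. Subsequences of sparse sequences are sparse. For $t>0$, let
\[
F(t)=\{x\in C\mid\rho(x,Tx)\le t\}.
\]
For $t\in(0,\theta]$ and $y\in C$, the mapping $x\mapsto TW(x,y,t/2)$ is a strict contraction of $C$, by (W4). We can therefore choose a point $J_ty\in C$ with
\begin{equation}\label{J}
\rho\big(J_ty,\ TW(J_ty,y,t/2)\big)\le\theta t.
\end{equation}
The lemmas below hold for any such choice of approximate resolvents.

\begin{lemma}\label{resolvent}
Let $b=J_ty$ and $w\in F(\theta t)$. Then:
\begin{enumerate}
\item $b\in F(t)$;
\item $\rho(b,w)\le\rho(y,w)+4\theta$;
\item $(b,w,y)$ is not $c$-acute at $b$ for any $c>4\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b'=W(b,y,t/2)$. Then $\rho(b,Tb)\le\theta t+\rho(b',b)\le t$, which proves (i) without reference to $w$. Next,
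\[
\rho(b,w)\le\rho(b,Tb')+\rho(Tb',Tw)+\rho(Tw,w)\le\rho(b',w)+\frac t2\cdot4\theta.
\]
This gives (iii), as $t/2\le c$. Bounding $\rho(b',w)$ by (W1) gives (ii).
\end{proof}

The three inductions use acuteness in the following form.

\begin{lemma}\label{radius}
Let $i\in\{1,2,3\}$, $r\ge\eps_i$, and let $z,w,y\in C$ with $\rho(z,w)\le r$. Then
\[
\rho(W(z,y,h_i),w)\le r-\kappa_i\qquad\text{or}\qquad\rho(z,W(w,y,h_i))\le r-\kappa_i.
\]
If $z=J_ty$ and $w\in F(\theta t)$, the second inequality holds.
\end{lemma}
\begin{proof}
If $\rho(z,w)<\eps_i/2$, both distances are at most $\eps_i/2+h_i\le r-\kappa_i$. Otherwise the triangle is $h_i$-acute at $z$ or at $w$, which gives the first or the second inequality, respectively. If $z=J_ty$ and $w\in F(\theta t)$, acuteness at $z$ is excluded by Lemma \ref{resolvent}(iii) and \eqref{theta}.
\end{proof}

The first induction gives a metric counterpart of James's description of super-reflexivity by convex hulls of finite sequences \cite{J}. Say that $v_1,\dots,v_n$ \emph{splits} if there are $1\le p<n$, $c'\in\co\{v_1,\dots,v_p\}$ and $c''\in\co\{v_{p+1},\dots,v_n\}$ with $\rho(c',c'')\le\eps_3$.

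\begin{lemma}\label{split}
Every sequence of $A$ points of $C$ splits.
\end{lemma}
\begin{proof}
Let $r_j=\eps_3+j\kappa_3$. We show by induction on $j$ that a sequence of $2^{2^j}$ points splits if all its terms lie within $\rho$-distance $r_j$ of the first. The case $j=0$ is trivial. The case $j=L$ is the lemma, since $r_L\ge1$.

Put $n=2^{2^j}$ and consider $n^2$ points within $r_{j+1}$ of the first one, which we call $z$. Divide the next $n(n-1)$ points into $n-1$ consecutive blocks of length $n$. For a block $w_1,\dots,w_n$ and $2\le l\le n$, Lemma \ref{radius} applied to $(z,w_l,w_1)$ gives
\[
\rho(W(z,w_1,h_3),w_l)\le r_j\qquad\text{or}\qquad\rho(z,W(w_l,w_1,h_3))\le r_j.
\]
If in some block the first inequality holds for every $l$, apply the induction hypothesis to
\[
W(z,w_1,h_3),\ w_2,\ \dots,\ w_n.
\]
Otherwise, the convex hull of each block contains a point within $r_j$ of $z$. Apply the induction hypothesis to $z$ followed by these $n-1$ points, in the order of the blocks.

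In both cases, the new terms lie in the convex hulls of successive disjoint groups of old terms. Hence the original sequence splits as well.
\end{proof}

Lemma \ref{resolvent}(ii) controls the distance from $J_ty$ only to points whose displacement is much smaller than $t$. The second induction produces a point with a similar property relative to points of much \emph{larger} displacement. Its repeated change of center is reminiscent of fixed point arguments under uniform normal structure \cite{CM}.

\begin{lemma}\label{fejer}
Let $y\in C$ and let $t_1,\dots,t_B$ be sparse. There are $m\in[1,B]$ and $w\in F(t_m)$ such that
\[
\rho(w,a)\le\rho(y,a)+\kappa_1/2\qquad\text{for all }a\in F(\theta t_{m-1}).
\]
\end{lemma}
\begin{proof}
For $0\le m\le B$, set
\[
E_m=\{v\in C\mid\rho(v,a)\le\rho(y,a)+4m\theta\text{ for all }a\in F(\theta t_m)\}.
\]
These sets are convex, contain $y$ and increase with $m$. By Lemma \ref{resolvent}, $J_{t_m}$ maps $E_{m-1}$ into $E_m\cap F(t_m)$.

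A \emph{configuration} of size $n$ and radius $r$ consists of indices $1\le m_1<\dots<m_n\le B$, a center $c\in E_{m_1-1}$, and points $a_l\in E_{m_l}\cap F(t_{m_l})$ with $\rho(c,a_l)\le r$ for $1\le l\le n$. We show, by downward induction on $j\in[0,L]$, that there is a configuration of size $(2A)^j$ and radius $\eps_2+j\kappa_2/2$. For $j=L$ this radius exceeds $1$, and we take $m_l=l$, $c=y$ and $a_l=J_{t_l}y$.

For the step, consider a configuration of size $2An$ and radius $r\ge\eps_2$. Put
\[
b_l=J_{t_{m_l}}c\in E_{m_l}\cap F(t_{m_l}),\qquad v_l=W(a_l,c,h_2)\in E_{m_l}.
\]
If $l<l'$, then $a_{l'}\in F(\theta t_{m_l})$. Lemma \ref{resolvent}(ii) and \eqref{theta} give $\rho(b_l,a_{l'})\le r+\kappa_2/4$. The last assertion of Lemma \ref{radius} then gives
\begin{equation}\label{order}
\rho(b_l,v_{l'})\le r-3\kappa_2/4\qquad(l<l').
\end{equation}
Apply Lemma \ref{split} to $v_{n+1},v_{2(n+1)},\dots,v_{A(n+1)}$, obtaining $p$, $c'$ and $c''$. By convexity, $c'\in E_{m_{p(n+1)}}$. Let $l$ be one of the $n$ indices with $p(n+1)<l<(p+1)(n+1)$. Since balls are convex, \eqref{order} yields $\rho(b_l,c'')\le r-3\kappa_2/4$, and so $\rho(b_l,c')\le r-\kappa_2/2$. These points $b_l$, with center $c'$, form a configuration of size $n$ and radius $r-\kappa_2/2$. This completes the induction.

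For $j=0$ we get $m$, $c\in E_{m-1}$ and $w\in F(t_m)$ with $\rho(c,w)\le\eps_2=\kappa_1/4$. As $4B\theta\le\kappa_1/4$, the conclusion follows from the definition of $E_{m-1}$.
\end{proof}

The third induction takes the place of the minimization argument in the proof of Reich's theorem \cite{R}.

\begin{lemma}\label{browder}
If $t_1,\dots,t_N$ is sparse, then $\rho(J_{t_i}u,J_{t_{i+1}}u)\le\delta(\eps)$ for some $i\in[1,N-1]$.
\end{lemma}
\begin{proof}
Write $a_i=J_{t_i}u$ and $r_j=\eps_1+j\kappa_1/2$. We show, by downward induction on $j\in[0,L]$, that some $2(2B)^j$ consecutive terms of $(a_i)$ lie within $\rho$-distance $r_j$ of a point of $C$. This is trivial for $j=L$. For $j=0$ it proves the lemma, since $2\eps_1=\delta(\eps)$.

Put $n=2(2B)^j$ and suppose that $\rho(y,a_i)\le r_{j+1}$ for $i_0<i\le i_0+2Bn$. Let $i_m=i_0+m(n+1)$, and apply Lemma \ref{fejer} to $y$ and $t_{i_1},\dots,t_{i_B}$. We obtain $m$ and $w\in F(t_{i_m})$.

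Let $i$ be one of the $n$ indices with $i_{m-1}<i<i_m$. Then $a_i\in F(t_i)$ and $t_i\le\theta t_{i_{m-1}}\le\theta$, so that lemma gives
\[
\rho(w,a_i)\le r_{j+1}+\kappa_1/2.
\]
Also $w\in F(\theta t_i)$. By the last assertion of Lemma \ref{radius},
\[
\rho(a_i,W(w,u,h_1))\le r_{j+1}-\kappa_1/2=r_j.
\]
The point $W(w,u,h_1)$ does not depend on $i$, so the induction is complete.
\end{proof}

We now pass from resolvents to the iteration, following the general strategy of \cite{ST,KL}. The shortcut for CAT(0) spaces below is the approximate projection argument of \cite{K11}.

\begin{proposition}\label{key}
Let $t_1,\dots,t_N$ be sparse. There are $i\in[1,N-1]$ and $a\in F(t_{i+1})$ such that, for all $x\in F(\theta t_i)$ and $s\in[0,\delta(\eps)]$,
\begin{equation}\label{attract}
\rho(x,a)\ge2\eps\quad\Longrightarrow\quad\rho(W(x,u,s),a)\le\rho(x,a)-s\delta(\eps).
\end{equation}
If $X$ is a CAT(0) space and $\delta(\eps)=\eps^2/8$, this also holds with $N=\ceil{\eps^{-2}}+2$ and $\theta=1/N$.
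\end{proposition}
\begin{proof}
Take $i$ from Lemma \ref{browder} and put $b=J_{t_i}u$ and $a=J_{t_{i+1}}u$. Let $x\in F(\theta t_i)$ with $\rho(x,a)\ge2\eps$. Then $\rho(x,b)\ge\eps$. By Lemma \ref{resolvent}(iii), the triangle $(x,b,u)$ is not $\delta(\eps)$-acute at $b$, so it is $\delta(\eps)$-acute at $x$. Since $\rho(a,b)\le\delta(\eps)$, this gives \eqref{attract}.

In the CAT(0) case, the numbers $e_i=\inf\{\rho^2(u,x)\mid x\in F(t_i)\}$ lie in $[0,1]$ and are nondecreasing. Hence $e_{i+1}<e_i+\eps^2$ for some $i<N$. Choose $a\in F(t_{i+1})$ with $\rho^2(u,a)\le e_i+\eps^2$. For $x\in F(t_i)$ with $r=\rho(x,a)\ge2\eps$, inequality \eqref{cat} gives
\[
\rho^2(W(x,u,s),a)\le(1-s)r^2+s\eps^2+s^2\le(1-s/2)r^2.
\]
Thus $\rho(W(x,u,s),a)\le r-sr/4\le r-s\delta(\eps)$.
\end{proof}

\begin{lemma}\label{dynamics}
Let $a\in C$, $\xi\ge0$ and $n_0\le q$. Suppose that for every $n\in[n_0,q]$ we have $\alpha_n\le\delta(\eps)$ and $\rho(a,T_na)\le\xi$, and that \eqref{attract} holds for $x=x_n$, $s=\alpha_n$. Then, for all $n\in[n_0,q]$,
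\[
\rho(x_n,a)\le\max\Big\{3\eps,\ 1-\delta(\eps)\sum_{j=n_0}^{n-1}\alpha_j\Big\}+(n-n_0)\xi.
\]
\end{lemma}
\begin{proof}
By (W1) and nonexpansiveness, $\rho(x_{n+1},a)\le\rho(u_n,a)+\xi$. If $\rho(x_n,a)<2\eps$, then $\rho(u_n,a)\le2\eps+\alpha_n\le3\eps$. Otherwise \eqref{attract} applies. In either case,
\[
\rho(x_{n+1},a)\le\max\{3\eps,\ \rho(x_n,a)-\alpha_n\delta(\eps)\}+\xi,
\]
and the claim follows by induction on $n$.
\end{proof}

We can now state the main quantitative result. It assumes neither completeness nor the existence of fixed points.

\begin{theorem}\label{main}
Let $C$ be a convex subset of a $W$-hyperbolic space, of diameter at most $D\in\N^*$ and uniformly acute with modulus $\delta$. Let $T_n,T:C\to C$ be nonexpansive, let $x_0,u\in C$, and assume $(C1_q)$, $(C4_q)$, $(A1_q)$ and $(A2_q)$. Then the sequence $(x_n)$ given by \eqref{tm} has the rate of metastability
\[
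\mu(k,f)=S\big(g^{(N)}(1)\big),
\]
where $g^{(N)}$ is the $N$-th iterate of $g$, the function $N_\delta$ is given by \eqref{constants}, and
\begin{align*}
\eps&=\frac1{8D(k+1)},\qquad N=N_\delta(\eps),\qquad H=\ceil{1/\delta(\eps)},\\
S(m)&=\sigma\big(\max\{\Phi(Nm),\eta(H)\}+H\big)+1,\\
g(m)&=\max\Big\{Nm,\ D\Big(\nu\big(8(k+1)(f(S(m))+1)\big)+1\Big)\Big\}.
\end{align*}
In a CAT(0) space one may take $\delta(\eps)=\eps^2/8$ and $N=64D^2(k+1)^2+2$.
\end{theorem}
\begin{proof}
Put $m_i=g^{(i)}(1)$ and $t_i=1/m_i$. Since $g(m)\ge Nm$, the sequence $t_1,\dots,t_N$ is sparse. Take $i$ and $a$ from Proposition \ref{key}, and set
\[
n_0=\max\{\Phi(Nm_i),\eta(H)\},\qquad n_1=S(m_i)=\sigma(n_0+H)+1,\qquad q=f(n_1).
\]
As $S$ is nondecreasing, $n_1\le\mu(k,f)$. By $(C1_q)$ and $\alpha_j\le1$, we have $n_1>n_0$ and $\sum_{j=n_0}^{n_1-1}\alpha_j\ge H$. We may assume $q\ge n_1$, since otherwise $[n_1,q]$ is empty.

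We check the hypotheses of Lemma \ref{dynamics}. For $n\ge n_0$, conditions $(C4_q)$ and $(A1_q)$ give $\alpha_n\le\delta(\eps)$ and $x_n\in F(\theta t_i)$. So \eqref{attract} holds for $x=x_n$ and $s=\alpha_n$. Next, let $M=8(k+1)(q+1)$. Since $a\in F(t_{i+1})$,
\[
d(a,Ta)\le\frac D{g(m_i)}\le\frac1{\nu(M)+1}.
\]
By $(A2_q)$, we get $\rho(a,T_na)\le1/(DM)=\eps/(q+1)$ for all $n\le q$.

Lemma \ref{dynamics} with $\xi=\eps/(q+1)$ now yields $\rho(x_n,a)\le4\eps$ for all $n\in[n_1,q]$. Therefore $d(x_n,x_{n'})\le8D\eps=1/(k+1)$ for all $n,n'\in[n_1,f(n_1)]$.
\end{proof}

Together with Proposition \ref{ar}, this gives the announced extension of the theorem of \cite{C24}.

\begin{theorem}\label{main2}
Let $C$ be uniformly acute with modulus $\delta$. Assume $(C1_q)$--$(C6_q)$, $(C8_q)$ and \eqref{res}, and let $G:\N\to\N^*$ be nondecreasing with $\gamma_n\le G(n)$. Then the function $\mu$ of Theorem \ref{main}, with $\Phi$ and $\nu$ from Proposition \ref{ar}, is a rate of metastability for $(x_n)$.
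\end{theorem}

\begin{remark}
The proof of Theorem \ref{main} uses (W4) only to know that $W(\cdot,y,t)$ is a strict contraction for $t>0$. It therefore also applies in positive curvature. Let $C$ be a convex subset of a CAT(1) space, of diameter at most $R\in(0,\pi/2)$. Then (W1)--(W3) and consistency hold, and the contraction constant is at most $\sin((1-t)R)/\sin R$; see \cite{Pi,LN}, where the Halpern iteration is treated in this setting. A spherical triangle with base $\ell>0$ and other sides $b\le a\le R$ satisfies $\cos b>\cos a\cos\ell$, so it has an acute base angle. Compactness and CAT(1) comparison give \eqref{inf}. Hence $C$ is uniformly acute, by the first part of Proposition \ref{defect}, whose proof does not use (W4).
\end{remark}

In the complete case we can identify the limit. By Proposition \ref{examples}(ii), the first assertion below extends the resolvent convergence theorem of \cite{P} to all uniformly smooth hyperbolic spaces.

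\begin{theorem}\label{reich}
Let $C$ be complete and uniformly acute, and let $T:C\to C$ be nonexpansive. For $s\in(0,1)$, let $z_s$ be the unique point with $z_s=W(Tz_s,u,s)$. Then $z_s$ converges, as $s\to0$, to a point $Qu\in\Fix(T)$.

If moreover $\alpha_n\to0$, $\sum\alpha_n=\infty$, $d(x_n,Tx_n)\to0$ and $\Fix(T)\subset\bigcap_n\Fix(T_n)$, then $x_n\to Qu$.
\end{theorem}
\begin{proof}
The point $b_s=Tz_s$ satisfies $b_s=TW(b_s,u,s)$, so we may choose $J_tu=b_{t/2}$ in \eqref{J}. Suppose that $(b_s)$ is not Cauchy as $s\to0$. Then, for some $\eps$, every set $\{b_s\mid s\le s_0\}$ has $\rho$-diameter greater than $2\eps$. Each of these sets contains a point at distance greater than $\eps$ from any prescribed point. We can thus choose recursively a sparse sequence $t_1,\dots,t_N$ with $\rho(J_{t_i}u,J_{t_{i+1}}u)>\eps$ for all $i<N$. This contradicts Lemma \ref{browder}. So $b_s$ has a limit $Qu$. Since $\rho(z_s,Tz_s)\le s$, we get $z_s\to Qu\in\Fix(T)$.

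For the second assertion, fix $\eps$ and choose $t\le\theta$ with $\rho(J_tu,Qu)\le\delta(\eps)$. The first paragraph of the proof of Proposition \ref{key}, with $b=J_tu$ and $a=Qu$, gives \eqref{attract} for all $x\in F(\theta t)$. Lemma \ref{dynamics}, with $\xi=0$, large $n_0$ and arbitrary $q$, yields $\limsup_n\rho(x_n,Qu)\le3\eps$.
\end{proof}

It remains to prove that uniform acuteness is necessary. From a triangle with small defect, we construct a mapping into its base which sends the iteration back and forth between the two endpoints.

\begin{proposition}\label{converse}
Let $X$ be consistent. Fix $(\beta_n),(\lambda_n)\subset[0,1]$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\lambda_n>0$. Consider the sequences \eqref{tm} with $x_0=u\in C$ and $T_n=T$, where $T:C\to C$ is nonexpansive and has a fixed point.
\begin{enumerate}
\item If $C$ is not uniformly acute, these sequences have no common rate of metastability.
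\item If $C$ contains a triangle with $z\ne w$ and defect $0$, one of these sequences is not Cauchy.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Proposition \ref{defect}, the infimum in \eqref{inf} vanishes for some $\eps$. We first fix some numbers which do not depend on any triangle. Let
\[
\tau_0=1,\qquad s_n=\alpha_n+\beta_n\tau_n,\qquad\tau_{n+1}=(1-\lambda_n)s_n.
\]
These lie in $[0,1]$, and they tend to $0$ because $\alpha_n\to0$ and $\liminf\lambda_n>0$. Choose recursively integers $0=p_0<q_0\le p_1<q_1\le\cdots$ such that, with $c_j=\eps/(12q_j)$,
\[
\prod_{n=p_j}^{q_j-1}\beta_n\le\frac\eps{12},\qquad\tau_{q_j}\le\frac\eps{12},\qquad s_n\le\frac{c_j}2\quad\text{for }n\ge p_{j+1}.
\]

Let $M\in\N^*$, and choose a triangle $(z,w,u)$ with $\ell=\rho(z,w)\ge\eps$ and $\Delta(z,w,u)\le c_M/2$. For $j\le M$, put $e_j=z$ if $j$ is even and $e_j=w$ if $j$ is odd, and set
\[
V_j=\{W(e_j,u,s_n)\mid p_j\le n<q_j\}\subset[e_j,u].
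\]
Let $i<j\le M$ have opposite parity. By the bound on the defect, $\rho(e_j,V_i)\ge\ell-c_i/2$. Every point of $V_j$ is within $c_i/2$ of $e_j$. Hence
\begin{equation}\label{separate}
\rho(V_i,V_j)\ge\ell-c_i.
\end{equation}
Define
\[
\varphi(x)=\max\Big\{0,\ \sup_{i\le M,\ i\text{ odd}}\big(\ell-c_i-\rho(x,V_i)\big)\Big\},\qquad Tx=W(z,w,\varphi(x)/\ell).
\]
The function $\varphi:C\to[0,\ell]$ is $1$-Lipschitz for $\rho$, so $T$ is nonexpansive by (W2). The bound on the defect gives $\varphi(z)=0$, so $Tz=z$. For odd $j$ we have $\varphi\ge\ell-c_j$ on $V_j$. For even $j$ and $x\in V_j$, \eqref{separate} shows that the terms of the supremum with $i<j$ are at most $0$, and those with $i>j$ are at most $c_j$. Thus
\begin{equation}\label{target}
\rho(Tx,e_j)\le c_j\qquad(x\in V_j,\ j\le M).
\end{equation}

Fix $j\le M$, and put $y_n=W(e_j,u,\tau_n)$ and $v_n=W(e_j,u,s_n)$. Consistency and (W3) give
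\[
v_n=W(u,y_n,\beta_n),\qquad y_{n+1}=W(v_n,e_j,\lambda_n).
\]
For $p_j\le n<q_j$ we have $v_n\in V_j$. By (W4) and \eqref{target},
\begin{align*}
\rho(x_{n+1},y_{n+1})&\le(1-\lambda_n)\rho(u_n,v_n)+\lambda_n\rho(Tu_n,e_j)\\
&\le\rho(u_n,v_n)+c_j\le\beta_n\rho(x_n,y_n)+c_j.
\end{align*}
It follows that $\rho(x_{q_j},e_j)\le\eps/12+q_jc_j+\tau_{q_j}\le\eps/4$. Consequently,
\begin{equation}\label{oscillate}
\rho(x_{q_j},x_{q_{j+1}})\ge\eps/2\qquad(j<M).
\end{equation}

Choose $k$ with $1/(k+1)<D\eps/2$, and let $f(n)=q_{n+1}$. Neither depends on $M$. The interval $[n,f(n)]$ contains $q_n$ and $q_{n+1}$. By \eqref{oscillate}, a common rate $\mu$ would satisfy $\mu(k,f)\ge M$ for every $M$, which is impossible.

(ii) Carry out the same construction with the given triangle, $\eps=\rho(z,w)$, and all indices $j\in\N$. Then \eqref{oscillate} holds for every $j$.
\end{proof}

We conclude with the characterization.

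\begin{theorem}\label{char}
Let $C$ be a nonempty bounded convex subset of a consistent $W$-hyperbolic space. Fix any parameters $(\bar\beta_n),(\bar\lambda_n)$ satisfying $(C1_q)$--$(C5_q)$. The following are equivalent.
\begin{enumerate}
\item $C$ is uniformly acute, that is, \eqref{inf} holds.
\item For each choice of the bounds and moduli in Proposition \ref{ar}, the iterations \eqref{tm} in $C$ which satisfy its hypotheses with those data have a common rate of metastability.
\item The iterations \eqref{tm} in $C$ with parameters $(\bar\beta_n),(\bar\lambda_n)$ and $T_n=T$, where $T:C\to C$ ranges over the nonexpansive mappings with a fixed point, have a common rate of metastability.
\end{enumerate}
If $C$ is compact, they are also equivalent to each of the following.
\begin{enumerate}[start=4]
\item Every iteration in (iii) converges.
\item $\Delta(z,w,y)>0$ for all $z,w,y\in C$ with $z\ne w$.
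\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{main2} shows that (i) implies (ii). A constant family satisfies $(C6_q)$, $(C8_q)$ and \eqref{res} with $\chi_T=0$ and $\gamma_n=1$, so (ii) implies (iii). By Proposition \ref{converse}(i), (iii) implies (i).

Now let $C$ be compact. Metastable sequences are Cauchy, so (iii) implies (iv). Proposition \ref{converse}(ii) shows that (iv) implies (v), and Proposition \ref{defect} shows that (v) implies (i).
\end{proof}

\end{document}
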